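# Two-stage level-set estimation under heteroscedasticity: Exact asymptotic Bayes risk and budget allocation for smooth Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, to first order, the smallest expected misclassified volume that any sequential level-set estimation (LSE) procedure can achieve with a large simulation budget $B$. The mean response has a known Gaussian prior on a $d$-dimensional cube. The noise is Gaussian with a known, continuous, positive variance function. We show that a space-filling pilot followed by one optimized batch is asymptotically Bayes-optimal among all sequential procedures. This holds for every nondegenerate prior with path smoothness above $\max\{d,3/2\}$, and for Matérn priors with $\nu\ge3/2$ when $d\ge2$. For $d\ge2$ we evaluate the optimal risk, including its constant. Its order is $B^{-\nu/(2\nu+d-1)}$ for these Matérn priors and $B^{-1/2}(\log B/\log\log B)^{(d-1)/2}$ for squared exponential priors. In both cases, no nonadaptive design attains this order, and all asymptotically optimal procedures share one explicit limiting allocation. That allocation grows with the noise variance to a power of at most $1/3$.

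**KEYWORDS**

Bayes risk, budget allocation, heteroscedasticity, level-set estimation, stochastic kriging

## 1 | INTRODUCTION

A simulation study often has to report which system designs meet a performance target. Two examples are typical.

- Staffing: for which combinations of arrival rate and service capacity does the mean delay exceed a contractual limit?
- Inventory control: for which reorder parameters does the long-run cost exceed a spending cap?

In both, the output variance changes with the input and the number of replications is limited. The analyst needs to know how small the classification error can be made, how much of the budget must go to exploration, and where the rest should be spent. We answer these questions asymptotically for smooth Gaussian process models.

### 1.1 | Relation to existing methods

Zhang and Chen [20] develop two LSE methods based on stochastic kriging (SK, [1]): predictive variance reduction (PVR), which builds on [6], and expected classification improvement (ECI), which builds on [19]. They add a rule that gives unclassified design points replications in proportion to their noise variances. They observe that LSE and prediction are different tasks, and they ask for a principled way to divide a fixed budget between exploration and exploitation. Related sampling criteria appear in [4, 9, 12, 14]. The closest to ours is that of Picheny et al. [14], which weights the predictive variance by the posterior density near the threshold.

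Existing guarantees take several forms. Xie and Frazier [18] derive Bayes-optimal policies for independent alternatives. For correlated Gaussian priors, Bect et al. [3] prove consistency of uncertainty-reduction strategies, and Shekhar and Javidi [15] prove upper bounds on the error. Mason et al. [13] give instance-dependent fixed-confidence bounds. *To our knowledge, neither the first-order Bayes risk under the SK model nor the allocation attaining it has been determined.*

Several of our ingredients have precedents. The reduction from dimension $d$ to $d-1$, and the corresponding Matérn exponent, are familiar from minimax active learning [8]. Contour integrals weighted by the inverse gradient govern density level-set estimation [7]. Two-stage sampling has been used to locate a one-dimensional threshold crossing [17]. Learning curves and heteroscedastic allocation for prediction are studied in [11]. The arcsine weight in our squared exponential formula is classical in high-degree polynomial design [10].

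### 1.2 | Our contributions

First, for sufficiently smooth priors, we reduce the sequential Bayes problem to a static convex design problem on the true contour. The value of that problem bounds every procedure from below, and a two-stage procedure attains it to first order (Theorem 1). A vanishing fraction of the budget therefore suffices for exploration.

Second, for $d\ge2$, we solve the static problem asymptotically for Matérn kernels with $\nu\ge3/2$ and for the squared exponential kernel used in [20] (Theorem 2).

Third, for those kernels, we show that the optimal limiting allocation is unique and that one stage is not enough (Corollaries 1 and 2).

Section 2 reviews the model. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. Proofs are in the appendices.

## 2 | BACKGROUND REVIEW

### 2.1 | Review of stochastic kriging

Let $\mathcal X=[-1,1]^d$. A replication at $x$ returns $f(x)$ plus independent $\mathcal N(0,\mathrm V(x))$ noise.

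> **Assumption 1.** The function $\mathrm V$ is known, continuous and positive on $\mathcal X$. The response $f$ is a centered Gaussian process with known covariance $K$. For some $\nu>1$, its paths lie in the Hölder space $C^\beta(\mathcal X)$ for every $\beta<\nu$. The vector $(f(x),\partial_1f(x))$ is nondegenerate for every $x\in\mathcal X$.

Two families receive special attention.

- **(M)** Matérn: $K(x,y)=\int e^{i\omega\cdot(x-y)}c_0(1+\omega^\top\Theta\omega)^{-\nu-d/2}\,d\omega$, with $c_0>0$, $\Theta$ positive definite and $\nu\ge3/2$.
- **(SE)** Squared exponential: $K(x,y)=\tau^2\exp\{-\sum_i(x_i-y_i)^2/(2l_i^2)\}$.

The first meets the requirements on the prior with its own $\nu$, and the second with every $\nu$.

A *design* is a finite measure $\xi$ on $\mathcal X$, and its mass $|\xi|$ is its budget. Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space $\mathcal H_K$. The predictive standard deviation $\sigma_\xi$ is a deterministic function of $\xi$, with two standard descriptions:

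$$\sigma_\xi(x)^{-2}=\min\Big\{\|g\|_K^2+\int\frac{g^2}{\mathrm V}\,d\xi:\ g(x)=1\Big\},\tag{1}$$

$$\sigma_\xi(x)^2=\min_{\alpha\in L^2(\xi)}\Big\{\mathbb E\Big(f(x)-\int\alpha f\,d\xi\Big)^2+\int\alpha^2\,\mathrm V\,d\xi\Big\}.\tag{2}$$

Both give $\sigma_\xi(x)^2=\langle K_x,(\mathrm{Id}+\iota^*\iota)^{-1}K_x\rangle_K$, where $\iota$ is the natural map $\mathcal H_K\to L^2(\xi/\mathrm V)$. For $\xi=\sum_in_i\delta_{x_i}$ this is the SK predictive variance. It is also the posterior variance when the points were chosen adaptively.

By (1), $\sigma_\xi(x)$ is positive, and it is decreasing and convex in $\xi$. Moreover,

$$\sigma_{t\xi}\ge t^{-1/2}\sigma_\xi\qquad(t\ge1).\tag{3}$$

### 2.2 | The contour measure

Fix a threshold $h$. Let $\Gamma$ be the set of interior points of $\mathcal X$ where $f=h$ and $\nabla f\ne0$. It is a $C^1$ hypersurface. With $dA$ denoting surface area, define

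$$\Lambda(\psi)=\int_\Gamma\frac{\psi}{|\nabla f|}\,dA.$$

For lower semicontinuous $\psi\ge0$,

$$\Lambda(\psi)\le\liminf_{\delta\downarrow0}\frac1{2\delta}\int_{\{|f-h|<\delta\}}\psi\,dx.\tag{4}$$

Indeed, the implicit function theorem gives equality for continuous $\psi$ compactly supported in the interior of $\{\nabla f\ne0\}$. Monotone approximation gives the general case. This is the elementary half of the Kac–Rice formula [2]. In particular, $\mathbb E\Lambda(\mathcal X)<\infty$.

## 3 | BAYES-OPTIMAL LEVEL-SET ESTIMATION UNDER HETEROSCEDASTICITY

### 3.1 | Problem setup

A *procedure* runs $B$ replications and returns a set $\widehat H$. It may choose each input using all earlier outputs and independent randomization. Its *risk* is

$$\mathbb E\operatorname{vol}(\widehat H\triangle H),\qquad H=\{f>h\}.$$

The misclassified volume is the continuous counterpart of the numerator of one minus the final F1 score in [20].

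> **Definition 1.** The *Bayes risk* $R(B)$ is the infimum of the risk over all procedures with budget $B$. The *oracle design values* are
> $$Q_f(B)=\inf_{|\xi|\le B}\Lambda(\sigma_\xi),\qquad Q(B)=\mathbb E\,Q_f(B).$$

The oracle sees the true contour before placing its replications, and is charged for the predictive standard deviation left on that contour.

### 3.2 | Relative standard deviation reduction

Algorithm 1 uses a pilot to form an uncertain set. It then minimizes the ratio of the new to the old predictive standard deviation, integrated over that set.

> **Algorithm 1. Relative standard deviation reduction (RSR)**
>
> **Input:** $K$, $\mathrm V$, $h$ and $B$.
>
> 1. Run one replication at each point of a regular grid with $\lfloor(B/\log B)^{1/d}\rfloor$ points per axis. Call this design $\xi_0$, and put $B_1=B-|\xi_0|$.
> 2. Compute the predictive mean $\mu_0$ and standard deviation $\sigma_0$. Set $M=\{x:|\mu_0(x)-h|\le\sigma_0(x)\}$.
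> 3. Among designs of mass $B_1$, choose $\widehat\xi$ to minimize, within $1/B$, the convex functional
> $$J(\xi)=\frac12\int_M\frac{\sigma_{\xi_0+\xi}(x)}{\sigma_0(x)}\,dx.$$
> 4. Draw $B_1$ inputs independently from $\widehat\xi/B_1$ and run one replication at each.
> 5. Return the set where the predictive mean based on all outputs exceeds $h$.

The analysis rests on one comparison between volume integrals and contour integrals. Let $\Phi$ be the standard normal distribution function, and put

$$\gamma=\frac{\min\{2\nu-1,\ 3\nu/2\}}{2\nu+d}.$$

> **Lemma 1.** *Suppose Assumption 1 holds, fix $\gamma'<\gamma$, and let $B$ be large. Consider any procedure whose design $\xi$ includes the pilot $\xi_0$, with posterior mean $\mu$ and standard deviation $\sigma$. Let $F(z)$ be either $\Phi(-|z|)$ or $\frac12\mathbf 1\{|z|\le1\}$, and put $c_F=\int F$. There is a random variable $Z\ge0$ such that, simultaneously for all designs $\xi'\ge\xi$,*
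> $$\Big|\int_{\mathcal X}F\Big(\frac{\mu-h}{\sigma}\Big)\frac{\sigma_{\xi'}}{\sigma}\,dx-c_F\Lambda(\sigma_{\xi'})\Big|\le\delta_B\Lambda(\sigma_{\xi'})+Z.\tag{5}$$
> *Here $\delta_B\to0$ and $\mathbb EZ\le CB^{-\gamma'}$. Both $\delta_B$ and $C$ are deterministic and independent of the procedure.*

> **Theorem 1.** *Suppose Assumption 1 holds. For every $\gamma'<\gamma$, both $R(B)$ and the risk $R_{\mathrm{RSR}}(B)$ of Algorithm 1 equal*
> $$\big(\sqrt{2/\pi}+o(1)\big)\,Q(B)+O(B^{-\gamma'}).\tag{6}$$
> *In particular, if $\nu>\max\{d,3/2\}$, then*
> $$R_{\mathrm{RSR}}(B)\sim R(B)\sim\sqrt{2/\pi}\,Q(B).$$

The proofs are in Appendices A and B. Theorem 1 does not require stationarity.

The theorem also places the criteria of [20] in context. With unit costs and no truncation, PVR sums predictive *variances* over the uncertain set. RSR sums *standard deviations*, each divided by its current value. The division matters because $M$ has thickness about $2\sigma_0/|\nabla f|$, so $\mathbf 1_M\,dx/(2\sigma_0)$ approximates $\Lambda$.

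Proposition 4 of [20] shows that ECI, averaged over thresholds, minimizes the total predictive standard deviation. By the coarea formula, $\int_{\mathcal X}\sigma_\xi\,dx$ is the integral of $\Lambda(\sigma_\xi)$ over $h$. Theorem 1 says that the right objective at one threshold is the corresponding slice of that criterion.

### 3.3 | The exact asymptotic Bayes risk

From now on, let $d\ge2$. For each kernel family we define an exponent $a$, a rate $\epsilon_B$, and a positive function $q$ on $\Gamma$.

For (M), put

$$a=\frac{\nu}{2\nu+d-1},\qquad \epsilon_B=B^{-a},\qquad S(\omega)=c_0(\omega^\top\Theta\omega)^{-\nu-d/2}.$$

For a unit vector $n$ and $\rho>0$, define

$$T_n(\zeta)=\int_{\mathbb R}S(\zeta+tn)\,dt,\qquad v_n(\rho)=\int_{n^\perp}\frac{d\zeta}{T_n(\zeta)^{-1}+(2\pi)^{d-1}\rho}.\tag{7}$$

Set $q=v_n(1)^{1/(2a)}|\nabla f|$, where $n=\nabla f/|\nabla f|$. For an isotropic kernel, $q$ is a constant multiple of $|\nabla f|$.

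For (SE), put

$$a=\frac12,\qquad\epsilon_B=B^{-1/2}\Big(\frac{\log B}{\log\log B}\Big)^{(d-1)/2},$$

$$q(x)=\frac{\sum_{e\in\{-1,1\}^d}\big|\sum_ie_i\sqrt{1-x_i^2}\,\partial_if(x)\big|}{2(2\pi)^{d-1}(d-1)!\,\prod_i\sqrt{1-x_i^2}}.\tag{8}$$

In both cases, let

$$I=\int_\Gamma(\mathrm Vq)^{a/(1+a)}\,d\Lambda.$$

> **Theorem 2.** *Suppose Assumption 1 holds, $d\ge2$, and the kernel is (M) or (SE). Then $0<\mathbb E I^{1+a}<\infty$, and*
> $$R_{\mathrm{RSR}}(B)\sim R(B)\sim\sqrt{2/\pi}\ \mathbb E\big[I^{1+a}\big]\,\epsilon_B.$$

The proof is in Appendix C.

### 3.4 | The optimal allocation

On the event $\Gamma\neq\emptyset$, define the probability measure

$$d\xi^*=I^{-1}(\mathrm Vq)^{a/(1+a)}\,d\Lambda.\tag{9}$$

> **Corollary 1.** *Under the conditions of Theorem 2, let $\xi_B$ be the designs of any procedures whose risks are $(1+o(1))R(B)$. On the event $\Gamma\ne\emptyset$, the measures $\xi_B/B$ converge weakly to $\xi^*$ in probability.*

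> **Corollary 2.** *Under the conditions of Theorem 2, the smallest risk of a procedure that chooses all its inputs before seeing any output, divided by $R(B)$, tends to infinity.*

The proofs are in Appendix D. For these kernels, two stages are thus both necessary and sufficient for first-order optimality.

## 4 | ILLUSTRATIONS

Table 1 specializes the results to $d=2$. Here $n$ is the unit normal of the contour, and

$$\varrho=\max\Big\{\frac{|n_1|}{\sqrt{1-x_2^2}},\ \frac{|n_2|}{\sqrt{1-x_1^2}}\Big\}.$$

**TABLE 1** Optimal risk and limiting allocation in two dimensions.

| Kernel | Order of $R(B)$ | Replications per unit contour length, up to normalization |
|---|---|---|
| Isotropic Matérn, $\nu=3/2$ | $B^{-3/8}$ | $\mathrm V^{3/11}\lvert\nabla f\rvert^{-8/11}$ |
| Isotropic Matérn, $\nu=5/2$ | $B^{-5/12}$ | $\mathrm V^{5/17}\lvert\nabla f\rvert^{-12/17}$ |
| Squared exponential | $\{\log B/(B\log\log B)\}^{1/2}$ | $(\varrho\,\mathrm V)^{1/3}\lvert\nabla f\rvert^{-2/3}$ |

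The allocation responds weakly to noise and strongly to a flat response. For $\nu=5/2$, a part of the contour with 100 times the noise variance should receive about 3.9 times as many replications per unit length, other things being equal. The equal-variance rule of [20], applied at evenly spaced contour points, would give it 100 times as many.

For the squared exponential kernel, the factor $\varrho$ shows that the edges of the input space affect the allocation even in the interior. The reason is that this metamodel behaves like polynomial regression of total degree about $\log B/\log\log B$.

## 5 | CONCLUSION

For the smooth priors considered here, an asymptotically optimal use of a fixed budget is a small space-filling pilot followed by one convex design step. For (M) and (SE) with $d\ge2$, the risk and the limiting allocation are explicit.

The results assume a correctly specified prior and a known variance function. They concern the expected misclassified volume and do not provide a simultaneous classification certificate. They are also asymptotic, and we expect the explicit squared exponential formula to be approached slowly. Estimated variances, Matérn priors with $\nu<3/2$, and finite-budget numerical performance are not treated.

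## APPENDIX A. PROOF OF LEMMA 1

Put $\lambda=B^{-1/(2\nu+d)}$ and $\kappa=\min\{\nu-1,\nu/2\}$, so that $B^{-\gamma}=\lambda^{\nu+\kappa}$. Choose $\eta\in(0,\kappa/2)$ with $\lambda^{\nu+\kappa-4\eta}\le B^{-\gamma'}$. Set

$$s=\lambda^{\nu-\eta},\quad s'=\lambda^{\kappa-\eta},\quad\theta=\lambda^{\kappa-2\eta},\quad r=\lambda^{\nu-\kappa},\quad\bar s=2s\log B.$$

These scales satisfy

$$r\le\theta,\qquad s'\log B=o(\theta),\qquad\bar s=o(r\theta).\tag{A1}$$

### A.1. Accuracy after the pilot

Let $\beta=\nu-\eta/2>1$. By Fernique's theorem [5], $\|f\|_{C^\beta}$ has all moments.

Split $\mathcal X$ into cubes of side between $\lambda$ and $2\lambda$. On each cube, fit a polynomial of degree $\lfloor\nu\rfloor$ to the pilot outputs by least squares. Call the resulting piecewise polynomial $\widehat f$.

The usual local polynomial calculation applies (see [16]). Each cube contains on the order of $\lambda^{-2\nu}/\log B\to\infty$ grid points. In rescaled coordinates, its normalized Gram matrix therefore has a bounded inverse. The bias is $O(\|f\|_{C^\beta}\lambda^\beta)$, and the coefficients have Gaussian noise of variance $O(\lambda^{2\nu}\log B)$. Taking a maximum over the cubes shows that

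$$\|f-\widehat f\|_\infty+\lambda\|\partial_1f-\partial_1\widehat f\|_\infty$$

is $O(\lambda^\beta)$ in $L^k(\mathbb P)$ for every $k<\infty$.

We have $\mu-\widehat f=\mathbb E[f-\widehat f\mid\text{data}]$, and likewise for the derivatives. Jensen's inequality therefore gives the same bound with $\mu$ in place of $\widehat f$, uniformly over procedures. Also, $r^{\min\{1,\beta-1\}}\le\lambda^{\kappa-\eta/2}$.

Let $\mathcal G$ be the event on which

$$\|f-\mu\|_\infty\le s,\qquad\|\partial_1(f-\mu)\|_\infty\le s',\qquad\sup_{|x-y|\le r}|\partial_1f(x)-\partial_1f(y)|\le s'.$$

By Markov's inequality, $\mathbb P(\mathcal G^c)=O(B^{-k})$ for every $k$.

The quantity $\sigma_{\xi'}(x)$ is the dual norm of evaluation at $x$ for the norm appearing in (1). For $\xi'\ge\xi_0$, the dual norms of $g\mapsto g(x)$ and $g\mapsto\partial_1g(x)$ are at most the corresponding pilot posterior standard deviations. These are in turn at most the root mean squared errors of $\widehat f$ and $\partial_1\widehat f$. Hence

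$$\sigma_{\xi'}\le s,\qquad\sigma_{\xi'}\text{ is }s'\text{-Lipschitz in }x_1.\tag{A2}$$

### A.2. Integration along lines

Work on $\mathcal G$. Write $z=(\mu-h)/\sigma$, which is $C^1$, and $\psi=\sigma_{\xi'}$. The integrand in (5) lies in $[0,1/2]$.

Set $F$ to zero outside $[-\log B,\log B]$. This changes the integral and $c_F$ by $O(B^{-\gamma})$. The integrand is now supported in the band $\{|f-h|\le\bar s\}$.

Call $y\in\Gamma$ *good* if $|\partial_1f(y)|\ge\theta$ and $|y_1|\le1-\theta$. Let $\Gamma_g$ be the set of good points and $\Gamma_b=\Gamma\setminus\Gamma_g$. Let $\mathcal N$ be the part of the band where $|\partial_1f|<2\theta$ or $|x_1|>1-2\theta$.

Fix a line through the interior of $\mathcal X$ parallel to the first axis. For a good point $y$ on it, let $\mathcal I_y$ be the segment of half-length $r$ centered at $y$. On this segment,

$$\partial_1f=\partial_1f(y)\,(1+O(s'/\theta)).$$

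By (A1), both endpoints lie outside the band, on opposite sides of it. So $\mathcal I_y$ meets the band in one connected component of the band on that line, and $y$ is the only root in this component. Different good points give disjoint components.

These components cover the band outside $\mathcal N$. Indeed, within distance $r$ of a band point outside $\mathcal N$, we have $|\partial_1f|\ge\theta$ and $|x_1|\le1-\theta$. Since $r\theta>\bar s$, there is a good root within that distance.

On the part of $\mathcal I_y$ where $|z|\le\log B$,

$$\sigma\,\partial_1z=\partial_1\mu-z\,\partial_1\sigma=\partial_1f(y)\,\big(1+O(s'\log B/\theta)\big).$$

At the endpoints, $z$ has opposite signs and $|z|>\log B$. Thus $\int_{\mathcal I_y}F(z)\,\partial_1z\,dx_1=\pm c_F$, which gives

$$\int_{\mathcal I_y}\frac{F(z)}{\sigma}\,dx_1=\frac{c_F+o(1)}{|\partial_1f(y)|}.$$

The $o(1)$ term has a uniform deterministic bound. On the support of this integrand, (A2) gives

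$$|\psi-\psi(y)|\le 2s'\bar s/|\partial_1f(y)|.$$

Now sum over good roots and integrate over lines. Near a good point, $d\Lambda=dx_2\cdots dx_d/|\partial_1f|$. We obtain (5) with

$$Z=C\Big[B^{-\gamma}+\operatorname{vol}(\mathcal N)+s\Lambda(\Gamma_b)+s'\bar s\int_{\Gamma_g}\frac{d\Lambda}{|\partial_1f|}+\mathbf 1_{\mathcal G^c}\big(1+\Lambda(\Gamma_g)\big)\Big].$$

The last term makes (5) valid off $\mathcal G$ as well. This $Z$ does not depend on $\xi'$.

### A.3. The remainder

By Assumption 1 and compactness, the density of $(f(x),\partial_1f(x))$ at $(u,v)$ is at most $Ce^{-cv^2}$, uniformly in $x$. Together with (4) and Fatou's lemma, this gives

$$\mathbb E\operatorname{vol}(\mathcal N)\le C\bar s\theta,\qquad\mathbb E\Lambda(\Gamma_b)\le C\theta,\qquad\mathbb E\int\frac{d\Lambda}{\max\{|\partial_1f|,\theta\}}\le C\log\frac1\theta.$$

Between two roots on a line, $\partial_1f$ vanishes somewhere. Hölder continuity of $\partial_1f$ therefore bounds the number of good roots per line by a polynomial in $1/\theta$ and $\|f\|_{C^\beta}$. The same holds for $\Lambda(\Gamma_g)$. By Cauchy–Schwarz, the last term of $Z$ has mean $O(B^{-k})$ for every $k$.

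Altogether, $\mathbb EZ=O(\lambda^{\nu+\kappa-4\eta})$. ∎

## APPENDIX B. PROOF OF THEOREM 1

Given the data, the best classification is $\{\mu>h\}$. Its conditional expected loss is $\int\Phi(-|\mu-h|/\sigma)\,dx$. Also, $\int\Phi(-|z|)\,dz=\sqrt{2/\pi}$.

*Lower bound.* Take any procedure with budget $B$. Give it the pilot for free at the end and classify optimally. This cannot increase its risk. If $\xi$ is the combined design, Lemma 1 with $\xi'=\xi$ gives

$$\text{risk}\ge\big(\sqrt{2/\pi}-\delta_B\big)\,\mathbb E\Lambda(\sigma_\xi)-CB^{-\gamma'}.\tag{B1}$$

On every outcome, $\Lambda(\sigma_\xi)\ge Q_f(B+|\xi_0|)$. By (3), this is at least $(1+|\xi_0|/B)^{-1/2}Q_f(B)$.

*Upper bound.* Apply Lemma 1 to the pilot alone, with the indicator choice of $F$. For every design $\xi$ of mass $B_1$,

$$(1-\delta_B)\Lambda(\sigma_{\xi_0+\widehat\xi})\le J(\widehat\xi)+Z\le J(\xi)+Z+B^{-1}\le(1+\delta_B)\Lambda(\sigma_\xi)+2Z+B^{-1}.$$

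Take the infimum over $\xi$ and then expectations. Since $\gamma<1$, (3) yields

$$\mathbb E\Lambda(\sigma_{\xi_0+\widehat\xi})\le(1+o(1))Q(B)+O(B^{-\gamma'}).\tag{B2}$$

It remains to account for the random draws $X_1,\dots,X_{B_1}$ in Step 4. Fix $\widehat\xi$ and $x$. Apply (2) to the pilot residual $f-\mu_0$ and the design $\widehat\xi$, and let $\alpha$ be the minimizer. The minimum equals $\sigma^2_{\xi_0+\widehat\xi}(x)$.

Give weight $\alpha(X_i)$ to the residual output at $X_i$. Averaged over the draws, the mean squared error of this estimator is at most

$$\sigma^2_{\xi_0+\widehat\xi}(x)+\int\alpha^2\sigma_0^2\,d\widehat\xi\le\Big(1+\max_{\mathcal X}\frac{\sigma_0^2}{\mathrm V}\Big)\sigma^2_{\xi_0+\widehat\xi}(x).$$

The prefactor tends to one by (A2). The final posterior variance is no larger than the error of this estimator, and the draws are independent of $f$ given the pilot. By Jensen's inequality, (B2) therefore holds for the realized design as well. Lemma 1 with $F(z)=\Phi(-|z|)$ now proves (6).

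*The last assertion.* Using $g=K(x,\cdot)/K(x,x)$ in (1) gives

$$Q(B)\ge cB^{-1/2}\,\mathbb E\Lambda(\mathcal X).$$

By nondegeneracy, some $g\in\mathcal H_K$ has $g(0)=h$ and $\partial_1g(0)=1$. Every $C^1$ neighborhood of $g$ has positive prior probability [5]. Hence $\mathbb P(\Gamma\ne\emptyset)>0$ and $\mathbb E\Lambda(\mathcal X)>0$.

If $\nu>\max\{d,3/2\}$, then $\gamma>1/2$. Choosing $\gamma'\in(1/2,\gamma)$ makes the remainder in (6) negligible. ∎

## APPENDIX C. PROOF OF THEOREM 2

We show that

$$Q(B)/\epsilon_B\to\mathbb EI^{1+a}\in(0,\infty).\tag{C1}$$

The theorem then follows from Theorem 1. For (SE), choose $\nu>\max\{d,3/2\}$. For (M), the inequality $\gamma>a$ is equivalent to $\min\{\nu-1,\nu/2\}>a$. It holds because $\nu\ge3/2$ and $a<1/2$.

### C.1. A common description of the two kernels

For (M), let $D=\mathcal X$ and $\ell=B^{-1/(2\nu+d-1)}$.

For (SE), write each input coordinate as the cosine of an angle, and work on the cube of angles $D=[0,\pi]^d$. Put $m=\log B/\log\log B$ and $\ell=1/m$. Let $S=\infty$ on $\Omega=\{\|\omega\|_1<1\}$ and $S=0$ elsewhere. We use the conventions $1/\infty=0$, $1/0=\infty$ and $0\cdot\infty=0$.

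Write $\epsilon=\epsilon_B$. In both cases,

$$B\epsilon^2\ell^{d-1}=1,\qquad v_n(\rho)=\big(b(n)/\rho\big)^{2a},$$

where $v_n$ is defined by (7) and $b$ is positive and continuous. For (M), this follows from homogeneity. For (SE), $b(n)$ is $(2\pi)^{1-d}$ times the volume of the projection of $\Omega$ onto $n^\perp$. Each facet of $\Omega$ has area $\sqrt d/(d-1)!$, so Cauchy's projection formula gives

$$b(n)=\frac{\sum_{e\in\{-1,1\}^d}|e\cdot n|}{2(2\pi)^{d-1}(d-1)!}.$$

Transport $f$, $\mathrm V$, $\Gamma$ and $\Lambda$ to $D$. Normals and areas are henceforth computed in $D$. Then $d\Lambda=w\,dA$, where $w$ is the Jacobian of the coordinate change divided by the norm of the gradient in $D$. In both cases $q=b(n)/w$; for (SE), this is (8). Hence

$$I=\int_\Gamma(\mathrm Vb)^{a/(1+a)}w^{1/(1+a)}\,dA.$$

Partition $D$ into congruent cubes, called *cells*, of side between $\ell$ and $2\ell$. Write $\widehat W(\omega)=\int e^{-i\omega\cdot u}W(u)\,du$. Call $W$ a *smoother* if it is a real even Schwartz function and $\widehat W=1$ on a neighborhood of the closure of $\{S=\infty\}$. For (M), that closure is $\{0\}$.

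> **Lemma 2.** *Both kernels have the following properties as $B\to\infty$.*
>
> *(P1) Let $\phi\in C_c^\infty(\{S>0\})$ be an even probability density, and let $G(u)=\int e^{i\omega\cdot u}\phi(\omega)\,d\omega$. For interior $x$, there is $g_x\in\mathcal H_K$ with $g_x(x)=1$ and*
> $$\sup_{y\in D}\big|g_x(y)-G\big(\tfrac{y-x}{\ell}\big)\big|=O(\ell^d),\qquad\epsilon^2\|g_x\|_K^2\le\int\frac{\phi^2}{S}+o(1).$$
> *These estimates are uniform on compact subsets of the interior.*
>
> *(P2) For a smoother $W$ and interior $x$, there is a function $k_x$ on $D$ with*
> $$\sup_{y\in D}\big|k_x(y)-\ell^{-d}W\big(\tfrac{y-x}{\ell}\big)\big|=O(\ell^d),$$
> $$\epsilon^{-2}\,\mathbb E\Big(f(x)-\int_Dk_xf\Big)^2\le\int|1-\widehat W|^2S+o(1).$$
>
> *(P3) For each cell and each $t>0$, some design of mass $t$ has $\sigma^2\le C(\epsilon^2+1/t)$ throughout the cell.*

*Proof for (M).* The rescaled field $f(x+\ell u)/\epsilon$, extended to $\mathbb R^d$, has spectral density

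$$S_\ell(\omega)=c_0(\ell^2+\omega^\top\Theta\omega)^{-\nu-d/2}\uparrow S(\omega).$$

For (P1), take $g_x=G((\cdot-x)/\ell)$. Then $\epsilon^2\|g_x\|_K^2\le\int\phi^2/S_\ell\to\int\phi^2/S$.

For (P2), take $k_x=\ell^{-d}W((\cdot-x)/\ell)$. Integration over $\mathbb R^d$ gives normalized squared error $\int|1-\widehat W|^2S_\ell$. Restriction to $D$ changes the estimator in mean square by less than any power of $\ell$.

For (P3), use tensor polynomial interpolation of a fixed degree $k>\nu$ in the cell, with equal mass at its nodes. The noise term in (2) is at most $C/t$. The squared bias is at most

$$C\epsilon^2\int\min\{1,|\omega|^{2k}\}S(\omega)\,d\omega\le C'\epsilon^2.$$

*Proof for (SE).* We need two facts in the original coordinates.

First, let $P_k$ be the Taylor polynomial of $f$ at zero of total degree $k$. The spectral measure is Gaussian, and the Taylor remainder of $e^{it}$ is at most $|t|^{k+1}/(k+1)!$. Therefore

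$$\sup_{\mathcal X}\mathbb E(f-P_k)^2\le C^k/k!.\tag{C2}$$

Second, put $g_0(x)=\exp\{-\sum_ix_i^2/(2l_i^2)\}$. Expanding the kernel in a power series gives

$$\Big\|g_0\sum_jc_jx^j\Big\|_K^2\le\tau^{-2}\sum_jc_j^2\,j!\,l^{2j},$$

where $j$ is a multi-index. Suppose $P$ has total degree at most $k\ge1$ and $|P|\le1$ on the cube. Its Chebyshev expansion shows that $\sum_j|c_j|\le C^k$. Hence

$$\|g_0P\|_K^2\le C^kk!.\tag{C3}$$

If $k\sim cm$ with $c>0$, then $k!=B^{c+o(1)}$ and $C^k=B^{o(1)}$.

Now pass to angles. For a function $U$ on $\mathbb R^d$, define its folded version

$$U_x^\circ(y)=\sum_{e\in\{-1,1\}^d}\sum_{j\in\mathbb Z^d}U\big(m(ey+2\pi j-x)\big),$$

where $ey$ is the coordinatewise product. Let $U$ be a Schwartz function, and let $x$ range over a compact interior set. Then all terms other than $U(m(y-x))$ sum to $O(m^{-k})$ on $D$, for every $k$.

For (P1), choose $\eta>0$ such that $\phi$ is supported in $\{\|\omega\|_1\le1-2\eta\}$. By Poisson summation, $G_x^\circ$ is a trigonometric polynomial, and it is even in each coordinate. It is therefore a polynomial in the original inputs, of total degree at most $(1-2\eta)m$.

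Let $P$ be the Taylor polynomial of $1/g_0$ of degree $\lfloor\eta m\rfloor$. Then $g_0P=1+O(m^{-k})$ for every $k$. By (C3),

$$\|g_0PG_x^\circ\|_K^2\le B^{1-\eta+o(1)}=o(\epsilon^{-2}).$$

Dividing this function by its value at $x$ gives $g_x$.

For (P2), choose $\eta>0$ such that $\widehat W=1$ on $\{\|\omega\|_1\le1+\eta\}$, and put $k_x=m^dW_x^\circ$. Unfolding the integral shows that, for every $x\in D$, this kernel reproduces all polynomials in the original inputs of degree at most $(1+\eta)m$. Also, $\int_D|k_x|\le\|W\|_1$. By (C2), its squared bias is at most $B^{-1-\eta+o(1)}=o(\epsilon^2)$.

For (P3), let $U$ be the probability density proportional to $(1+|u|)^{-d-1}$, and let $x_c$ be the center of the cell. The design with density $tm^dU_{x_c}^\circ$ has mass $t$. For a fixed smoother and $x$ in the cell, $|k_x|\le Cm^dU_{x_c}^\circ$. The noise term in (2) is thus at most $C/t$, and the bias was just bounded. ∎

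### C.2. A flat contour

> **Lemma 3.** *Fix a unit vector $n$ and numbers $\rho,\eta>0$. Write $v=v_n(\rho)$.*
>
> *(i) There are $\phi$ and $G$ as in (P1) such that*
> $$v\int\frac{\phi^2}{S}<1-2a+\eta,\qquad v\rho\,\sup_{t\in\mathbb R}\int_{n^\perp}G(u+tn)^2\,du<2a+\eta.$$
>
> *(ii) There are a smoother $W$ and a continuous probability density $p\ge c(1+|u|)^{-d-1}$, with $c>0$, such that*
> $$\int|1-\widehat W|^2S+\frac1\rho\int\frac{W^2}{p_n}<(1+\eta)v,\qquad\text{where }p_n(u)=\int_{n^\perp}p(u-u')\,du'.$$
>
> *The same functions satisfy these inequalities for all $(n,\rho)$ in a neighborhood of the given pair.*

*Proof.* Put $\rho'=(2\pi)^{d-1}\rho$.

(i) Let $\bar\phi(\zeta)=\int\phi(\zeta+tn)\,dt$. Since $\phi\ge0$, Plancherel's identity gives

$$\sup_t\int_{n^\perp}G(u+tn)^2\,du=\int_{n^\perp}G^2=(2\pi)^{d-1}\int\bar\phi^2.\tag{C4}$$

First ignore smoothness, and choose the probability density

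$$\bar\phi=v^{-1}(T_n^{-1}+\rho')^{-1}.$$

Along each line parallel to $n$, distribute its mass in proportion to $S$ for (M), and uniformly over the chord of $\Omega$ for (SE). Then

$$\int\frac{\phi^2}{S}+\rho'\int\bar\phi^2=\frac1v,\qquad\rho'\int\bar\phi^2=-\frac{\rho\,v_n'(\rho)}{v^2}=\frac{2a}{v}.$$

Restrict $\phi$ to increasing symmetric compact subsets of $\{S>0\}$ on which it is bounded. Then mollify and renormalize. Both terms converge, first by monotone convergence and then by $L^2$ continuity on a compact set. This gives the strict inequalities. They persist nearby because $\int_{n^\perp}G^2$ is continuous in $n$.

(ii) Consider, for functions $W_1$ on $n^\perp$,

$$\int(1-\widehat W_1)^2T_n+\frac1{\rho'}\int\widehat W_1^2.$$

Pointwise minimization gives the Wiener filter $\widehat W_1=\rho'/(T_n^{-1}+\rho')$ and the value $v$. This value can be approached by smooth, even, compactly supported filters with values in $[0,1]$. For (M), replace the filter by one near zero and cut it off at infinity. For (SE), smooth the indicator of the projection of $\Omega$ from outside.

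Next, there is an even Schwartz function $W_2$ on $\mathbb R$ with $0\le\widehat W_2\le1$, with $\widehat W_2=1$ on $[-1,1]$, and with $\|W_2\|_1$ arbitrarily close to one. To see this, take

$$\widehat W_2=\mathbf 1_{[-k-2,k+2]}*(2k)^{-1}\mathbf 1_{[-k,k]}$$

and mollify at scale one. Cauchy–Schwarz and Plancherel give $\|W_2\|_1\le\sqrt{1+2/k}$. Rescaling preserves this norm and makes $\widehat W_2=1$ on an arbitrarily long interval.

Put $W(u+tn)=W_1(u)W_2(t)$. When that interval is long enough, $W$ is a smoother. Moreover, $\int|1-\widehat W|^2S$ is then arbitrarily close to $\int(1-\widehat W_1)^2T_n$, because $S$ has integrable tails.

Take the product of a Gaussian density on $n^\perp$ and the density $|W_2|/\|W_2\|_1$. Mix it with a small weight $\eta'$ of the density proportional to $(1+|u|)^{-d-1}$, and call the result $p$. Then

$$\int\frac{W^2}{p_n}\le\frac{\|W_1\|_2^2\,\|W_2\|_1^2}{1-\eta'},\qquad\|W_1\|_2^2=(2\pi)^{1-d}\int\widehat W_1^2.$$

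This proves the inequality in (ii).

Finally, $p_n(u)$ is lower semicontinuous in $n$ and is at least $c'(1+|u|)^{-d-1}$ for every $n$. By the reverse Fatou lemma, $\int W^2/p_n$ is upper semicontinuous in $n$. The inequality therefore persists nearby. ∎

### C.3. Lower bound for the oracle

Fix a path $f$ with $\Gamma\ne\emptyset$, and a number $c>0$. Define positive continuous functions $\rho$ and $s$ on $\Gamma$ by

$$\mathrm V\rho=c\,(\mathrm Vb)^{a/(1+a)}w^{1/(1+a)},\qquad s=(b/\rho)^a.\tag{C5}$$

Then $s^2=v_n(\rho)$ and $sw=c^{-1-a}\mathrm V\rho$.

Fix $\eta>0$. Choose finitely many disjoint compact sets $\Gamma_j\subset\Gamma$ such that, on each, a single function $G_j$ satisfies Lemma 3(i). Let $\Gamma'$ be their union, and let $I'$ be the part of the integral $I$ over $\Gamma'$. By inner regularity, $I'$ can be made arbitrarily close to $I$, or arbitrarily large if $I=\infty$. For $x\in\Gamma_j$, let $g_x$ be the function from (P1) for $G_j$.

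Let $|\xi|\le B$. By (1) and the tangent inequality $t^{-1/2}\ge\frac32s-\frac12s^3t$,

$$\frac{\sigma_\xi(x)}{\epsilon}\ge\frac32s(x)-\frac12s(x)^3\epsilon^2\Big(\|g_x\|_K^2+\int\frac{g_x^2}{\mathrm V}\,d\xi\Big).$$

Integrate over $\Gamma'$. Since $\int_{\Gamma'}s\,d\Lambda=c^{-a}I'$ and $B\epsilon^2=\ell^{1-d}$,

$$\frac{Q_f(B)}{\epsilon}\ge\Big(1+a-\frac\eta2\Big)c^{-a}I'-\frac12\sup_{y\in D}\Psi_B(y)-o(1),\tag{C6}$$

where

$$\Psi_B(y)=\frac{\ell^{1-d}}{\mathrm V(y)}\int_{\Gamma'}s(x)^3g_x(y)^2w(x)\,dA(x).$$

We claim that

$$\limsup_{B\to\infty}\ \sup_y\Psi_B(y)\le(2a+\eta)c^{-1-a}.\tag{C7}$$

By compactness, it suffices to consider sequences $y_B\to y$. The $O(\ell^d)$ error in (P1) changes $\Psi_B^{1/2}$ by $o(1)$, so it may be dropped. If $y\notin\Gamma'$, rapid decay of the $G_j$ gives $\Psi_B(y_B)\to0$.

Suppose $y\in\Gamma_j$, with normal $n$. Only a small neighborhood of $y$ contributes, and there $\Gamma$ is a $C^1$ graph over $n^\perp$. Write its points as

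$$y_B+\ell\big(u+t_B(u)n\big),\qquad u\in n^\perp.$$

For each fixed $u$, we have $t_B(u)-t_B(0)\to0$. Pass to a subsequence on which $t_B(0)\to t\in[-\infty,\infty]$. The rescaled integrand is bounded by $C(1+|u|)^{-d}$. Dominated convergence gives

$$\limsup\Psi_B(y_B)\le\frac{s^3w}{\mathrm V}(y)\int_{n^\perp}G_j(u+tn)^2\,du,$$

where the integral is zero for infinite $t$. By Lemma 3(i), this is at most

$$(2a+\eta)\frac{sw}{\mathrm V\rho}(y)=(2a+\eta)c^{-1-a}.$$

This proves (C7).

Insert (C7) into (C6), let $I'\uparrow I$, and then let $\eta\downarrow0$. Choose $c=1/I$ if $I<\infty$, and $c=1$ otherwise. We obtain

$$\liminf_{B\to\infty}Q_f(B)/\epsilon_B\ge I^{1+a}.\tag{C8}$$

This also holds trivially when $\Gamma=\emptyset$.

### C.4. Uniform integrability

Let $N$ be the number of cells meeting $\Gamma$, and put $\bar N=N\ell^{d-1}$. Dividing the budget equally among these cells and using (P3) gives

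$$Q_f(B)/\epsilon\le C(1+\bar N^{1/2})\Lambda(\Gamma).\tag{C9}$$

In the original coordinates, both kernels satisfy $\det\operatorname{Cov}(f(x),f(y))\ge c|x-y|^2$. The joint density of $(f(x),f(y))$ is therefore at most $C/|x-y|$.

Since $d\ge2$, this bound is integrable over pairs of points for volume in $\mathcal X$. It is also integrable for volume in the angles. To check this, use

$$|x-y|^{-1}\le|x_1-y_1|^{-1/2}|x_2-y_2|^{-1/2},\qquad|\cos t-\cos t'|=2\Big|\sin\frac{t+t'}2\,\sin\frac{t-t'}2\Big|.$$

Consequently, for either volume,

$$\big\|\operatorname{vol}\{|f-h|\le\delta\}\big\|_{L^2(\mathbb P)}\le C\delta.\tag{C10}$$

By (4), it follows that $\Lambda(\Gamma)\in L^2(\mathbb P)$.

Every cell meeting $\Gamma$ lies in $\{|f-h|\le C\ell\|\nabla f\|_\infty\}$. Split according to the size of $\|\nabla f\|_\infty$, and apply (C10) and Hölder's inequality. This gives

$$\|\bar N\|_{L^{3/2}(\mathbb P)}\le C\sum_{k\ge1}k\,\mathbb P(\|\nabla f\|_\infty\ge k-1)^{1/6}<\infty,$$

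uniformly in $B$.

By (C9) and Hölder's inequality, $Q_f(B)/\epsilon_B$ is bounded in $L^{6/5}(\mathbb P)$. Fatou's lemma and (C8) now give

$$\mathbb EI^{1+a}\le\liminf Q(B)/\epsilon_B<\infty.$$

The left side is positive because $\mathbb P(\Gamma\ne\emptyset)>0$.

### C.5. Upper bound for the oracle

Fix a path with $0<I<\infty$, and use (C5) with $c=1/I$. Then

$$\int_\Gamma\mathrm V\rho\,dA=1,\qquad\int_\Gamma s\,d\Lambda=I^{1+a}.$$

Fix $\eta>0$. By Vitali's covering theorem, $\Gamma$ is covered, up to a set of zero area, by countably many disjoint relatively open sets $\Gamma_j$, on each of which a single pair $(W_j,p_j)$ satisfies Lemma 3(ii). Let $\xi$ be the design on $D$ with density

$$y\mapsto B\sum_j\int_{\Gamma_j}(\mathrm V\rho)(x')\,\ell^{-d}p_j\Big(\frac{y-x'}{\ell}\Big)\,dA(x').$$

Its mass is at most $B$.

Fix $x\in\Gamma_j$, with normal $n$. Write the design density at $x+\ell u$ as $B\ell^{-1}\chi_B(u)$. Since $\Gamma$ is $C^1$, Fatou's lemma gives

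$$\liminf\chi_B(u)\ge(\mathrm V\rho)(x)\,(p_j)_n(u).$$

The part of $\Gamma_j$ within distance $\ell$ of $x$ also gives $\chi_B(u)\ge c_x(1+|u|)^{-d-1}$ for large $B$. In particular, the design density is at least $c_x'B\ell^d$ throughout $D$.

Apply (2) to this fixed design, with $\alpha\,d\xi=k_x\,dy$ and $k_x$ taken from (P2) for $W_j$. The main part of $k_x$ contributes the noise term

$$\epsilon^2\int_{x+\ell u\in D}\frac{\mathrm V(x+\ell u)\,W_j(u)^2}{\chi_B(u)}\,du.$$

The $O(\ell^d)$ correction has noise term $O(\ell^d/B)=o(\epsilon^2)$, so it is negligible by Minkowski's inequality. The reverse Fatou lemma, (P2) and Lemma 3(ii) yield

$$\limsup\sigma_\xi(x)^2/\epsilon^2\le(1+\eta)s(x)^2.\tag{C11}$$

Add mass $\eta B$, divided among the cells meeting $\Gamma$ as in (P3). The combined design still satisfies (C11). It also has $\sigma^2\le C\epsilon^2(1+\bar N/\eta)$ on all of $\Gamma$.

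Fix $k<\infty$. Along budgets with $\bar N\le k$, this bound lets us integrate the square root of (C11) against $\Lambda$ by the reverse Fatou lemma. Rescale the design to mass at most $B$ using (3), and let $\eta\downarrow0$. We obtain

$$\limsup_{B\to\infty}\ \mathbf 1\{\bar N\le k\}\,Q_f(B)/\epsilon_B\le I^{1+a}.$$

By (C9), this inequality passes to expectations. By Section C.4, the contribution of $\{\bar N>k\}$ tends to zero as $k\to\infty$, uniformly in $B$. Hence $\limsup Q(B)/\epsilon_B\le\mathbb EI^{1+a}$, which completes the proof of (C1). ∎

## APPENDIX D. PROOFS OF THE COROLLARIES

### D.1. Proof of Corollary 1

Append the pilot to each design. This does not affect the limit of $\xi_B/B$. Put $X_B=\Lambda(\sigma_{\xi_B})/\epsilon_B$.

By (B1) and Theorem 2, $\limsup\mathbb EX_B\le\mathbb EI^{1+a}$. By (C8) and dominated convergence, $\mathbb E(I^{1+a}-X_B)_+\to0$. Thus $X_B\to I^{1+a}$ in probability.

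Let $\varphi$ be continuous, and put $\psi=1+t\varphi$ with $|t|$ small enough that $\psi>0$. By (1), the design $\psi\xi_B$ with noise variance $\psi\mathrm V$ has the same predictive variance as $\xi_B$ with noise variance $\mathrm V$.

Apply (C8) with $\psi\mathrm V$. Since $\epsilon_{cB}/\epsilon_B\to c^{-a}$ locally uniformly in $c>0$, on the event $\Gamma\ne\emptyset$ we have

$$X_B\ge(1-o(1))\,I^{1+a}\Big(\int\psi^{a/(1+a)}\,d\xi^*\Big)^{1+a}\Big(\frac1B\int\psi\,d\xi_B\Big)^{-a}.$$

It follows that

$$\frac1B\int\psi\,d\xi_B\ge\Big(\int\psi^{a/(1+a)}\,d\xi^*\Big)^{(1+a)/a}-o_{\mathbb P}(1)=1+t\int\varphi\,d\xi^*-O(t^2)-o_{\mathbb P}(1).$$

Use both signs of $t$, and then let $t\to0$. This gives $B^{-1}\int\varphi\,d\xi_B\to\int\varphi\,d\xi^*$ in probability. ∎

### D.2. Proof of Corollary 2

Condition on the design and append the pilot. Then $\sigma\to0$ uniformly, and $\mu(x)$ is centered normal with variance $K(x,x)-\sigma(x)^2$. Therefore

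$$\mathbb E\,\Phi\Big(-\frac{|\mu(x)-h|}{\sigma(x)}\Big)\ge\Phi(-1)\,\mathbb P\big(|\mu(x)-h|\le\sigma(x)\big)\ge c\,\sigma(x).$$

Fix a compact cube $D'$ in the interior of $D$. The risk is then at least a constant times the average of $\sigma$ over $D'$.

Take $\phi$ as in (P1). We have $\sup_y\int_{D'}g_x(y)^2\,dx=O(\ell^d)$ and $B\epsilon^2\ell^d=\ell\to0$. By (1), the average of $\epsilon^2/\sigma^2$ over $D'$ is therefore at most $\int\phi^2/S+o(1)$, uniformly over designs. Jensen's inequality gives

$$\frac{\text{risk}}{\epsilon_B}\ge c'\Big(\int\frac{\phi^2}{S}+o(1)\Big)^{-1/2},$$

with $c'$ independent of $\phi$.

For (SE), the integral is zero. For (M), replacing $\phi$ by $t^{-d}\phi(\cdot/t)$ multiplies it by $t^{2\nu}$, so it can be made arbitrarily small. In both cases the risk divided by $\epsilon_B$ tends to infinity, and Theorem 2 completes the proof. ∎
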